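\documentclass[journal,onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{coordination}{Coordination}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inbox}[1]{\par\medskip\noindent\fbox{\parbox{0.98\textwidth}{#1}}\par\medskip}

\begin{document}
\title{Rotation and Fairness in Hungarian Coordination for Opportunistic Spectrum Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary network can share primary channels by running the Hungarian algorithm in every slot. When several assignments are optimal, the outcome depends on the order of the $K$ users' rows, which Jouini, Di Felice, Bononi and Moy rotate cyclically for the sake of fairness. We ask how many row orders are needed if identical users are to obtain the same throughput in every network. We give three answers, for lexicographic tie-breaking and $O(K)$ channels. First, exact fairness requires all $K!$ orders, used equally often. Second, approximate fairness has a threshold at $K^2$ orders. With any $o(K^2)$ orders, some network gives two identical users throughputs $1-o(1)$ and $o(1)$, whereas $\omega(K^2)$ suitable orders make the difference vanish in all networks at once. Third, for small $\varepsilon$, down to any inverse polynomial in $K$, a difference of at most $\varepsilon$ takes $\Theta(K^2/\varepsilon^2)$ orders. The lower bounds also apply to lotteries over serial dictatorships.
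\end{abstract}

\section{Introduction}

In Opportunistic Spectrum Access (OSA), secondary users (SUs) transmit on licensed channels while the primary users are silent. Since detectors differ, a channel is not equally useful to all SUs. A coordinator can avoid collisions and maximize the total throughput by solving an assignment problem, for instance with the Hungarian algorithm \cite{Kuhn}. When the optimum is not unique, however, a deterministic solver favors the same SUs in every slot.

Jouini, Di Felice, Bononi and Moy \cite[Section V-B]{JDBM} address this by shifting the rows of the weight matrix cyclically before each call. The remedy is attractive because it is \emph{oblivious}: the sequence of row orders is fixed in advance and ignores the matrix. It is fair when all SUs are identical. It is not fair when only some of them are, as in the second scenario of \cite{JDBM} (see Section~\ref{sec:disc}). This raises a question: \emph{how many row orders must an oblivious coordinator use so that identical SUs are treated equally in every network?}

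We make three contributions, for the solver that breaks ties in favor of the first rows. First, we show that no economy is possible if fairness is to be exact: all $K!$ orders must be equally frequent. Second, we locate the point at which reordering starts to help. With far fewer than $K^2$ orders the worst-case unfairness is asymptotically as large as with a single order, and with far more it can be made negligible. Third, we show that beyond this point the least unfairness achievable with $m$ orders is of order $K/\sqrt m$, for all $m$ polynomial in $K$. In that range no design, however structured, beats randomly chosen orders by more than a constant factor. The upper bounds in these statements assume $O(K)$ channels; with more channels we lose a factor $O(\sqrt{\ln K})$.

Section~\ref{sec:rel} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:coord} introduce the model and the coordinator. The theorems are in Section~\ref{sec:theory}, and Section~\ref{sec:disc} discusses their scope. Section~\ref{sec:concl} concludes, and the Appendix proves the technical lemmas.

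\section{Related work}\label{sec:rel}

The Hungarian algorithm serves as the optimization step of many learning policies for channel allocation \cite{Gai,Shi}; see the survey \cite{BP}. Their guarantees bound the total regret, which is the same whichever optimal assignment is played. Individual regrets under a fixed priority order are studied in \cite{Xu}.

In economics, drawing a priority order uniformly is the standard way to treat equals equally. The resulting rule, random serial dictatorship, has been studied mostly through axioms \cite{AS,BM,BGR}. The same device drives the Ranking algorithm for online matching \cite{KVV}. Work on reducing its randomness, such as \cite{DKR}, aims to preserve the size of the matching, whereas we need the distribution of each user's outcome.

The closest work is that of Broder, Charikar, Frieze and Mitzenmacher \cite{BCFM}. They call a distribution on orders \emph{min-wise independent} if, in every set of users, each member is equally likely to come first. This is our question for a single contested channel. They show that a uniformly weighted family with this property has at least $\mathrm{lcm}(1,\dots,K)=e^{K+o(K)}$ members, and Takei, Itoh and Shinozaki \cite{TIS} construct one of exactly that size. The quadratic bounds of \cite{BCFM} for approximate families concern \emph{relative} error in probabilities as small as $1/K$. For additive error $\varepsilon$, which is what throughput measures, one channel needs only $O(K/\varepsilon^2)$ orders. We show that the interaction between channels raises these two counts to $K!$ and $\Theta(K^2/\varepsilon^2)$.

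Our upper bound is the usual sampling argument, as in \cite{BCFM}, and the main contribution lies in the lower bounds. Theorem~\ref{th:exact} is elementary, and its analogue for unrestricted preferences may be folklore. We know of no earlier form of the lower bounds in Theorems~\ref{th:threshold} and~\ref{th:rate}.

\section{Network model}\label{sec:model}

\subsection{Primary Network and Secondary Users}

There are $K\ge2$ SUs, indexed by $\K=\{1,\dots,K\}$, and $N\ge K$ channels. Channel $n$ is idle with probability $\mu_n$, and SU $k$ has false alarm probability $\epsilon^{(k)}_n$ on it. As in \cite{JDBM}, its expected throughput there is
\[
\lambda^{(k)}_n=(1-\epsilon^{(k)}_n)\mu_n .
\]
A \emph{network} is any matrix $\lambda\in[0,1]^{K\times N}$, constant over time. An assignment gives distinct channels to the SUs, and it is optimal if it maximizes the total weight. Two SUs with equal rows are called \emph{twins}.

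\subsection{Schedules and Unfairness}

An \emph{order} $\pi$ lists the SUs as $\pi(1),\dots,\pi(K)$. A \emph{solver} is a deterministic map from matrices to optimal assignments. In each slot the coordinator arranges the rows in some order and calls the solver.

\begin{definition}[Schedule]
A schedule is a probability distribution $P$ on orders, chosen independently of $\lambda$, which gives their long-run frequencies. Its \emph{size} is the number of orders of positive probability. It has \emph{period} $m$ if it is the empirical distribution of a list of $m$ orders.
\end{definition}

The \emph{share} $x^{(k)}_n$ is the probability under $P$ that SU $k$ receives channel $n$.

\begin{definition}[Unfairness]
The unfairness of $P$ is the largest throughput difference between twins:
\[
U(P)=\sup_{\lambda}\ \max_{i,j\text{ twins}}\ \sum_n\lambda^{(i)}_n\big(x^{(i)}_n-x^{(j)}_n\big)\in[0,1].
\]
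The schedule is \emph{fair} if $U(P)=0$.
\end{definition}

Exchanging two twins in an order leaves the solver's input unchanged and swaps their channels. Hence the uniform schedule gives twins equal shares, for every solver.

\section{Coordination Mechanism}\label{sec:coord}

\subsection{Tie-Breaking Rule}

Except in Section~\ref{sec:other}, we use the following solver.

\begin{coordination}[Lexicographic solver]
Among the optimal assignments, give the first row the channel of smallest possible index. Subject to this, do the same for the second row, and so on.
\end{coordination}

Any implementation of the Hungarian algorithm returns this assignment once $n\delta^r$ is subtracted from entry $(r,n)$, for small enough $\delta>0$.

\subsection{Test Networks}

A \emph{pattern} is a sequence of sets $S_1,\dots,S_K\subseteq\K$. Given an order, the \emph{sweep} starts with all SUs waiting in that order. For $n=1,\dots,K$, channel $n$ serves the first waiting SU that belongs to $S_n$. The pattern is \emph{admissible} if such an SU exists at every step, for every order. This holds in particular if
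\begin{equation}\label{eq:adm}
|\K\setminus S_n|\le K-n\qquad\text{for all }n\le K .
\end{equation}

\begin{lemma}\label{lem:test}
Take an admissible pattern and two SUs $i,j$ that belong to the same sets $S_n$. The shares produced by the sweep under $P$ satisfy, for every set $\Gamma$ of channels,
\begin{equation}\label{eq:test}
\Big|\sum_{n\in\Gamma}\big(x^{(i)}_n-x^{(j)}_n\big)\Big|\le U(P),
\qquad\text{hence}\qquad
\sum_n\big|x^{(i)}_n-x^{(j)}_n\big|\le2U(P).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take $\mu_n>0$ for $n\le K$ and $\mu_n=0$ otherwise. Put $\epsilon^{(k)}_n=0$ if $k\in S_n$, and $\epsilon^{(k)}_n=1/2$ otherwise. Then $i$ and $j$ are twins. The optimal assignments are those that give each channel $n\le K$ to a member of $S_n$, and the sweep produces one of them.

Suppose that the sweep serves $k$ on channel $n$. Every channel $n'<n$ with $k\in S_{n'}$ has served an SU that precedes $k$. So $n$ is the first channel whose set contains $k$ and which the predecessors of $k$ leave free; this is the duality observed in \cite{KVV}. By induction on the rows, the sweep is the lexicographic assignment.

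The throughput difference is therefore $\sum_n\mu_n(x^{(i)}_n-x^{(j)}_n)$. Let $(\mu_n)_{n\le K}$ tend to the indicator of $\Gamma$.
\end{IEEEproof}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Theoretical Results: Exact Fairness}

\inbox{\begin{theorem}[All orders are needed]\label{th:exact}
Every schedule $P$ and every order $\pi$ satisfy $|P(\pi)-1/K!|\le4U(P)$. In particular, only the uniform schedule is fair.
\end{theorem}}

\begin{IEEEproof}
Fix distinct SUs $k_1,\dots,k_r$ with $0\le r\le K-2$, and let $R$ be the set of the others. For $i\in R$, let $F_i$ be the event that $i$ is the first member of $R$ in the order. Let $G_i\subseteq F_i$ be the event that the order begins with $k_1,\dots,k_r,i$.

In the pattern with $S_1=R$ and all other sets equal to $\K$, we have $x^{(i)}_1=P(F_i)$. Lemma~\ref{lem:test} gives $|P(F_i)-P(F_j)|\le U(P)$ for $i,j\in R$.

If $r=0$, then $G_i=F_i$. If $r\ge1$, take
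\[
S_n=\{k_n,k_{n+1}\}\ \ (n<r),\qquad S_r=\{k_r\}\cup R,\qquad S_n=\K\ \ (n>r).
\]
This pattern is admissible, since each of its first $r$ sets contains an SU that lies in no earlier set. By induction on $n\le r$, SU $k_n$ is still waiting at channel $n$ exactly when $k_1,\dots,k_n$ appear in this relative order. Hence $x^{(i)}_r=P(F_i)-P(G_i)$ for $i\in R$. In both cases we obtain $|P(G_i)-P(G_j)|\le2U(P)$.

Let $p_r$ be the probability that an order drawn from $P$ agrees with $\pi$ in its first $r$ positions. We have shown that $|p_{r+1}-p_r/(K-r)|\le2U(P)$. Since $p_0=1$ and $p_{K-1}=P(\pi)$, iterating gives $|P(\pi)-1/K!|\le2U(P)\sum_{s\ge1}1/s!\le4U(P)$.
\end{IEEEproof}

\subsection{Theoretical Results: The Fairness Threshold}

Put $\Lambda=1+\ln\min\{N/K,\,K+1\}$. This equals $1$ when $N=K$, and it is bounded when $N=O(K)$.

\inbox{\begin{theorem}[Threshold at $K^2$ orders]\label{th:threshold}
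Let $m\ge1$.
\begin{itemize}
\item[(a)] Every schedule of size at most $m$ has $U(P)\ge1-6\,(m/K^2)^{1/4}$.
\item[(b)] Some schedule of period $m$ has $U(P)\le3K\sqrt{\Lambda/m}$.
\end{itemize}
\end{theorem}}

\begin{IEEEproof}[Proof of (a)]
We steer one SU into a small set $\Gamma$ of channels in every order of the schedule. We then turn it into the twin of an SU that is rarely served there.

Let $\theta=(m/K^2)^{1/4}$. We may assume $\theta<1/6$. The integer $L=\lfloor1/\theta\rfloor$ satisfies
\[
L\ge6,\qquad L\ge\frac{6}{7\theta},\qquad mL^4\le K^2,\qquad K\ge L^2\ge36 .
\]
Fix an SU $i$. Cut the channels $1,\dots,K$ into consecutive blocks of length $L$, the last one possibly shorter. Set $S_n=\K$ unless $n$ is the first channel of a block. We define the remaining sets from left to right.

At the first channel $n$ of a block, let $\mathcal O_n$ be the set of orders of the schedule in which $i$ is still waiting, with fewer than $L$ waiting SUs ahead of it. Let $B_n$ be the set of SUs that are waiting ahead of $i$ in at least one of these orders.
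\begin{itemize}
\item If $|\mathcal O_n|\le K/L^2$ and $n\le K-K/L$, set $S_n=\K\setminus B_n$ and put $n$ in $\Gamma$.
\item Otherwise set $S_n=\K$ and put the whole block in $\Gamma$.
\end{itemize}
In the first case $|B_n|\le(L-1)K/L^2\le K/L-1$. So \eqref{eq:adm} holds, and it would still hold if $i$ were removed from $S_n$.

In the orders of $\mathcal O_n$, SU $i$ is served in this block, on a channel of $\Gamma$. In any other order of the schedule in which $i$ is waiting, at least $L$ SUs are ahead of it. The only channel of the block that could then serve $i$ is $n$, which lies in $\Gamma$. Thus $i$ is served in $\Gamma$ with probability one.

The sets $\mathcal O_n$ are disjoint, so the blocks with $|\mathcal O_n|>K/L^2$ contain at most $mL^3/K\le K/L$ channels. The blocks with $n>K-K/L$ contain at most $K/L+1$ channels. The first case occurs at most $K/L$ times, since it requires $n\le K-L$. Hence $|\Gamma|\le3K/L+1$.

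For $j\ne i$, let $\gamma_j$ be the probability that $j$ is served in $\Gamma$. Let $\beta_j$ be the probability that $i$ is served on a channel $n$ with $j\notin S_n$. Then
\[
\sum_{j\ne i}\gamma_j=|\Gamma|-1\le\frac{3K}{L},\qquad \sum_{j\ne i}\beta_j\le\frac KL .
\]
So some $j$ has $\gamma_j+2\beta_j\le\frac{5K}{L(K-1)}\le5\cdot\frac76\cdot\frac{36}{35}\,\theta=6\theta$.

Now remove $i$ from every $S_n$ that does not contain $j$. The new pattern is admissible, and $i$ and $j$ belong to the same sets. The sweep is unchanged, except on an event of probability $\beta_j$. Lemma~\ref{lem:test} gives $U(P)\ge1-\gamma_j-2\beta_j\ge1-6\theta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Fix $\lambda$ and an optimal dual solution of the assignment program. By complementary slackness, the optimal assignments are those that use only tight pairs $(k,n)$ and cover the set $C$ of channels with positive price. In particular $|C|\le K$.

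Let $T_k$ consist of the tight channels of $k$ in $C$ and its first $K$ tight channels outside $C$ (all of them, if there are fewer). The solver always gives $k$ a channel of $T_k$. Otherwise one of those $K$ channels would be unused, and moving $k$ there would give a lexicographically smaller optimal assignment. So the output for every order is determined by $(C,T_1,\dots,T_K)$.

These data involve at most $N'=\min\{N,K^2+K\}$ channels, which we renumber increasingly within $\{1,\dots,N'\}$. That set has at most $(eN'/K)^K=e^{K\Lambda}$ subsets of size at most $K$. Over all networks, the number of distinct events of the form ``$k$ receives a channel in a given subset of $T_k$'' is therefore at most
\[
Q=e^{K\Lambda}\,\big(2^Ke^{K\Lambda}\big)^K\,K\,4^K<\tfrac12\,e^{4K^2\Lambda}.
\]

Draw $m$ independent uniform orders, and put $s=K\sqrt{2\Lambda/m}$. We have $2Qe^{-2ms^2}<1$. By Hoeffding's inequality \cite{Hoeffding}, for some outcome the frequency of every such event is within $s$ of its probability under the uniform schedule. The shares of any two twins are then within $2s$ in total variation. As the weights lie in $[0,1]$, we get $U(P)\le2s\le3K\sqrt{\Lambda/m}$.
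\end{IEEEproof}

\subsection{Theoretical Results: The Rate Above the Threshold}

Structured families of orders can balance many statistics exactly, so one might hope to improve on the sampling rate $K/\sqrt m$. The next theorem rules this out.

\inbox{\begin{theorem}[The sampling rate is optimal]\label{th:rate}
There are absolute constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$, and let $d$ be an integer with $1\le d\le K^{1/10}$. Every schedule of size $m\le K^d$ has
\[
U(P)\ge c^{\,d}\min\big\{1,\,K/\sqrt m\big\}.
\]
\end{theorem}}

\begin{IEEEproof}
The proof combines Lemmas~\ref{lem:hide} and~\ref{lem:reveal} of the Appendix. Both concern a distance $D_\G(i,j)$ between the laws of the $\ell$ immediate predecessors of $i$ and of $j$.

We may assume $U(P)\le10^{-7}$. Lemma~\ref{lem:reveal} provides $\ell\le2d$ and a choice of $\G,i,j$ with $D_\G(i,j)\ge1/60$. Lemma~\ref{lem:hide} applies to this choice with $q=40m/K^2$, so
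\[
\frac1{60}\le200\cdot64^{2d}\,\frac{\sqrt{40m}}{K}\,U(P)+10^{-4}.
\]
The claim follows with $c=10^{-9}$, a value that we have not tried to optimize.
\end{IEEEproof}

Suppose that $N=O(K)$, fix $b>0$, and let $K^{-b}\le\varepsilon<c^2$. Theorem~\ref{th:rate} with $d=2$ shows that $U(P)\le\varepsilon$ forces $m>K^2$. With $d=\lceil2+2b\rceil$ it then forces $m\ge c^{2d}K^2/\varepsilon^2$. Together with Theorem~\ref{th:threshold}(b), this shows that \emph{the least size, and the least period, of a schedule with unfairness at most $\varepsilon$ are both $\Theta(K^2/\varepsilon^2)$}.

\subsection{Theoretical Results: Other Solvers}\label{sec:other}

Some assumption on the solver is necessary. The \emph{sorted solver} first sorts the rows by their contents, keeping equal rows in their given order, and then calls the lexicographic solver. This change reduces the problem to that of \cite{BCFM,TIS}.

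\begin{proposition}\label{prop:other}
For any solver, the period of a fair schedule is a multiple of $\mathrm{lcm}(1,\dots,K)$. The sorted solver has a fair schedule of exactly this period. For every $m$, it also has a schedule of period $m$ with $U(P)\le3\sqrt{K/m}$.
\end{proposition}

\begin{IEEEproof}
Give $r$ SUs the row $(1,0,\dots,0)$ and the others a zero row. Fairness forces each of the $r$ SUs to have share $1/r$ of channel~1, so $r$ divides the period.

Under the sorted solver, the channel of an SU $i$ depends only on its rank within its class $S$ of twins. Take the min-wise independent family of $\mathrm{lcm}(1,\dots,K)$ orders from \cite{TIS}. The number $Y$ of members of $S$ that follow $i$ satisfies $\E\binom Yt=\binom{|S|-1}{t}/(t+1)$ for $0\le t<|S|$. These moments determine the law of $Y$, which is thus the same for all $i\in S$.

For the last claim, repeat the sampling argument of Theorem~\ref{th:threshold}(b) with $s=\sqrt{3K/(2m)}$. There are at most $K4^K$ events of the form ``the rank of $i$ in $S$ lies in a given set''.
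\end{IEEEproof}

\section{Scope of the Results: Discussion}\label{sec:disc}

\subsubsection{Cyclic rotation}
The rotation of \cite{JDBM} has period $K$. By Proposition~\ref{prop:other}, no solver makes it fair when $K\ge3$. SU~1 precedes SU~2 in $K-1$ of its $K$ orders. For the lexicographic solver, the pattern with $S_1=\{1,2\}$ and all other sets equal to $\K$ therefore gives $U(P)\ge1-2/K$.

In Scenario~2 of \cite{JDBM} there are three SUs, and the twins 1 and 2 share two channels of weights $0.8$ and $0.9$. Their throughputs are $25/30$ and $26/30$. The same limits hold under any learning rule that keeps their two rows equal and is optimal in all but $o(t)$ of the first $t$ slots. We make no claim about indexes that each SU learns separately.

\subsubsection{Serial dictatorship}
Theorems~\ref{th:exact}, \ref{th:threshold}(a) and~\ref{th:rate} use the solver only through \eqref{eq:test}. Consider $K$ agents who pick among $K$ objects in a priority order drawn from $P$. Let agent $k$ rank first the objects $n$ with $k\in S_n$, by increasing index, and then the others. The outcome is the sweep. Hence the three results hold with $U(P)$ replaced by the largest total variation distance between the outcomes of two agents with the same ranking. There are $(K!)^K$ preference profiles, so sampling gives an upper bound of $O(K\sqrt{\ln K/m})$.

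\subsubsection{Obliviousness}
A coordinator that adapts to the matrix can be exactly fair, by running a Round Robin inside each class of twins. Our bounds measure the cost of fixing the orders in advance. In serial dictatorship that restriction has a purpose, since it prevents agents from influencing their priority through their reports.

\section{Conclusion}\label{sec:concl}

For the lexicographic Hungarian coordinator with $O(K)$ channels, exact fairness takes $K!$ row orders, approximate fairness becomes possible at about $K^2$ orders, and the best unfairness then decays as $K/\sqrt m$ throughout the polynomial range. We have not determined whether the factor $\Lambda$ is needed when $N\gg K$, nor the exact rate for superpolynomial $m$. We also have no explicit construction that matches the random one.

\begin{thebibliography}{99}
\bibitem{Kuhn} H. W. Kuhn, ``The Hungarian method for the assignment problem,'' \emph{Naval Res. Logist. Quart.}, vol. 2, 1955.
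\bibitem{JDBM} W. Jouini, M. Di Felice, L. Bononi and C. Moy, ``Collaboration and coordination in secondary networks for opportunistic spectrum access,'' arXiv:1204.3005, 2012.
\bibitem{Gai} Y. Gai, B. Krishnamachari and R. Jain, ``Combinatorial network optimization with unknown variables: multi-armed bandits with linear rewards and individual observations,'' \emph{IEEE/ACM Trans. Netw.}, vol. 20, 2012.
\bibitem{Shi} C. Shi, W. Xiong, C. Shen and J. Yang, ``Heterogeneous multi-player multi-armed bandits: closing the gap and generalization,'' in \emph{NeurIPS}, 2021.
\bibitem{BP} E. Boursier and V. Perchet, ``A survey on multi-player bandits,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\bibitem{Xu} L. Xu, G. Ma, P. Weng and Z. Xia, ``Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits,'' arXiv:2609.19963, 2026.
\bibitem{AS} A. Abdulkadiro\u{g}lu and T. S\"onmez, ``Random serial dictatorship and the core from random endowments in house allocation problems,'' \emph{Econometrica}, vol. 66, 1998.
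\bibitem{BM} A. Bogomolnaia and H. Moulin, ``A new solution to the random assignment problem,'' \emph{J. Econ. Theory}, vol. 100, 2001.
\bibitem{BGR} F. Brandt, M. Greger and R. Romen, ``Towards a characterization of random serial dictatorship,'' preprint, 2023.
\bibitem{KVV} R. M. Karp, U. V. Vazirani and V. V. Vazirani, ``An optimal algorithm for on-line bipartite matching,'' in \emph{STOC}, 1990.
\bibitem{DKR} C. D\"urr, C. Konrad and M. Renault, ``On the power of advice and randomization for online bipartite matching,'' in \emph{ESA}, 2016.
\bibitem{BCFM} A. Z. Broder, M. Charikar, A. M. Frieze and M. Mitzenmacher, ``Min-wise independent permutations,'' \emph{J. Comput. Syst. Sci.}, vol. 60, 2000.
\bibitem{TIS} Y. Takei, T. Itoh and T. Shinozaki, ``Constructing an optimal family of min-wise independent permutations,'' \emph{IEICE Trans. Fundamentals}, vol. E83-A, 2000.
\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
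\bibitem{BH} H. F. Bohnenblust and E. Hille, ``On the absolute convergence of Dirichlet series,'' \emph{Ann. of Math.}, vol. 32, 1931.
\bibitem{BS} B. Bollob\'as and A. D. Scott, ``Discrepancy in graphs and hypergraphs,'' in \emph{More Sets, Graphs and Numbers}, Springer, 2006.
\bibitem{Szarek} S. J. Szarek, ``On the best constants in the Khinchin inequality,'' \emph{Studia Math.}, vol. 58, 1976.
\end{thebibliography}

\section*{Appendix: Proofs}

Throughout, $K$ exceeds a sufficiently large absolute constant, $M=\lfloor K/4\rfloor$ and $U=U(P)$.

A \emph{window} of length $\ell$ is a pair $(n,A)$ with $1\le n\le M$, $A\subseteq\K$ and $|A|=\ell$. For a window, and for a set $\G$ of windows of the same length, define
\[
\nu_i(n,A)=P\big(\{\pi(n),\dots,\pi(n+\ell-1)\}=A,\ \pi(n+\ell)=i\big),
\]
\[
D_\G(i,j)=\sum_{(n,A)\in\G}|\nu_i(n,A)-\nu_j(n,A)|\le2 .
\]
We call $\G$ \emph{$q$-spread} if one member of $A$ can be marked in each $(n,A)\in\G$ so that, for every $n$ and $u$, at most $q$ windows $(n,A)$ have mark $u$. We say that $\G$ \emph{avoids} an SU if none of its sets $A$ contains that SU.

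The first lemma is a form of the classical mixed-norm inequality \cite{BH}; similar estimates are used for hypergraph discrepancy \cite{BS}.

\begin{lemma}\label{lem:poly}
Let $f$ be a multilinear polynomial of degree at most $\ell$ on $\{0,1\}^W$, where $\ell\ge1$. For $|A|=\ell$, let $b_A$ be the coefficient of $\prod_{u\in A}g_u$. Then
\[
\max_g|f(g)|\ge16^{-\ell}\sum_{u\in W}\Big(\sum_{A\ni u}b_A^2\Big)^{1/2}.
\]
\end{lemma}

\begin{IEEEproof}
Substitute $g_u=(1+z_u)/2$ with $z_u=\pm1$. Color $W$ with $\ell$ colors, and call $A$ \emph{rainbow} if it has one member of each color. Multiply the variables of color $t$ by a sign $s_t$, multiply $f$ by $s_1\cdots s_\ell$, and average over these signs. What remains is
\[
h(z)=2^{-\ell}\sum_{A\text{ rainbow}}b_A\prod_{u\in A}z_u ,
\]
so $|h|\le\max|f|$.

Choose the variables of colors $2,\dots,\ell$ uniformly, and then those of color~1 so as to maximize $h$. Khinchin's inequality states that $\E|\sum_ua_uz_u|\ge2^{-1/2}\|a\|_2$ \cite{Szarek}. Applying it once for each random color, together with the convexity of the Euclidean norm, gives
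\[
\max|f|\ge2^{-\ell}\,2^{-(\ell-1)/2}\sum_{u\text{ of color }1}\Big(\sum_{A\ni u,\ A\text{ rainbow}}b_A^2\Big)^{1/2}.
\]
In a uniformly random coloring, $A$ is rainbow and a given $u\in A$ has color~1 with probability $(\ell-1)!/\ell^\ell\ge(2e)^{-\ell}$. Average over colorings, use convexity again, and note that $4\sqrt2\,e<16$.
\end{IEEEproof}

Given an integer $L$ and a residue $\rho$, call channel $n$ \emph{special} if $n\le M$ and $n\equiv\rho\pmod L$, and \emph{ordinary} otherwise. The sweep of $\pi$ is \emph{aligned} at $n$ if channels $1,\dots,n-1$ have served exactly the SUs $\pi(1),\dots,\pi(n-1)$, in any arrangement.

\begin{lemma}\label{lem:align}
Let $Z\subseteq\K$. Take an admissible pattern with $S_n\supseteq\K\setminus Z$ for special $n$ and $S_n=\K$ for ordinary $n$. Suppose that the sweep of $\pi$ is not aligned at a special channel $n$. Then, for some $t\ge1$ with $n-tL\ge1$, fewer than $t$ of the SUs $\pi(n-tL),\dots,\pi(n-1)$ lie outside $Z$.
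\end{lemma}

\begin{IEEEproof}
Some channel $s<n$ serves an SU of position at least $n$, although an SU of position less than $n$ is waiting. So $s$ is special, and all SUs outside $Z$ of position less than $n$ were served before $s$.

The sweep is aligned at the first special channel. Let $n'=n-tL$ be the last special channel, not exceeding $s$, at which it is aligned. The SUs outside $Z$ in positions $n',\dots,n-1$ are served by channels in $\{n',\dots,s-1\}$.

Suppose that one of them, $v$, is served by an ordinary channel. Then $v$ was the first waiting SU. No SU after $v$ has been served yet, because $v$ belongs to every set of the pattern. The sweep is thus aligned once $v$ is served, and it stays aligned up to the next special channel. That channel lies in $(n',s]$, which contradicts the choice of $n'$.

All these SUs are therefore served by special channels in $\{n',\dots,s-1\}$, and there are at most $t-1$ such channels.
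\end{IEEEproof}

\begin{lemma}[Low unfairness makes windows similar]\label{lem:hide}
Let $1\le\ell\le\sqrt K$ and $i\ne j$. If $\G$ is a $q$-spread set of windows of length $\ell$ that avoids $i$ and $j$, then
\[
D_\G(i,j)\le200\cdot64^\ell\sqrt q\;U+10^{-4}.
\]
\end{lemma}

\begin{IEEEproof}
Let $L=100\ell$. Fix a residue $\rho$ and a set $W\subseteq\K\setminus\{i,j\}$, and put $Z=W\cup\{i,j\}$. Let $\G'$ consist of the windows $(n,A)\in\G$ with $n$ special and $A\subseteq W$. In Steps 1 and 2 we assume $|Z|\le K-M$.

\emph{Step 1: building a pattern.} Ordinary channels have $S_n=\K$. Each special channel has $S_n=\{u:g_u=0\}$ for its own vector $g\in\{0,1\}^\K$, with $g_i=g_j=1$ and $g_u=0$ outside $Z$. Any such pattern satisfies \eqref{eq:adm}, and $i,j$ belong to the same sets. We choose the bits on $W$ one special channel at a time, from left to right.

When we reach a special channel $n$, the earlier choices determine a waiting list $v_0,v_1,\dots$ for each order. For $k\in\{i,j\}$ put
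\[
\tilde\nu_k(n,A)=P\big(\{v_0,\dots,v_{\ell-1}\}=A,\ v_\ell=k\big).
\]
Channels $n+1,\dots,n+\ell$ are ordinary. If one of $v_0,\dots,v_\ell$ lies in $S_n$, then channels $n,\dots,n+\ell$ serve exactly these SUs. Otherwise they serve $v_0,\dots,v_{\ell-1}$ and a member of $S_n$. Since $k\notin S_n$,
\[
\sum_{s=n}^{n+\ell}x^{(k)}_s=P\big(k\in\{v_0,\dots,v_\ell\}\big)-\E\big[\mathbf 1_{\{v_\ell=k\}}\,g_{v_0}\cdots g_{v_{\ell-1}}\big].
\]
Thus $f_n=\sum_{s=n}^{n+\ell}(x^{(j)}_s-x^{(i)}_s)$ is a multilinear polynomial of degree at most $\ell$ in $(g_u)_{u\in W}$. Its coefficient on an $\ell$-set $A\subseteq W$ is $b_{n,A}=\tilde\nu_i(n,A)-\tilde\nu_j(n,A)$. Choose the bits so as to maximize $|f_n|$. Later choices do not affect this value.

The intervals $\{n,\dots,n+\ell\}$ are disjoint, so $\sum_n|f_n|\le2U$ by Lemma~\ref{lem:test}. Group the windows of $\G'$ by position and mark. The Cauchy--Schwarz inequality and Lemma~\ref{lem:poly} give
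\begin{equation}\label{eq:step1}
\sum_{(n,A)\in\G'}|b_{n,A}|
\le\sqrt q\sum_{n\text{ special}}\ \sum_{u\in W}\Big(\sum_{A:\,u\in A\subseteq W}b_{n,A}^2\Big)^{1/2}
\le2\cdot16^\ell\sqrt q\;U .
\end{equation}

\emph{Step 2: comparing $\tilde\nu$ with $\nu$.} Fix $k\in\{i,j\}$ and an order $\pi$, with $\pi(r)=k$. If $k$ is waiting at a special channel with at most $\ell$ SUs ahead, it is served before the next special channel, as $L\ge\ell+2$. So $\pi$ contributes to at most one entry of $\tilde\nu_k$. It also contributes to at most one entry of $\nu_k$ of length $\ell$, namely at position $r-\ell$.

At a special channel $n<r-\ell$, at least $r-n>\ell$ predecessors of $k$ are waiting, so $\pi$ contributes to neither array there. Let $n_0$ be the first special channel with $n_0\ge r-\ell$, if there is one. If the sweep is aligned at $n_0$, the two contributions at $n_0$ agree. In that case $k$ is served before the next special channel, so neither array receives a later contribution.

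Call $\pi$ \emph{bad for $k$} if $n_0$ exists and the conclusion of Lemma~\ref{lem:align} holds at $n_0$. This depends on $\pi$, $\rho$ and $W$, but not on the bits chosen in Step~1. Only bad orders can make $\tilde\nu_k$ and $\nu_k$ differ at special channels. Hence \eqref{eq:step1} gives
\begin{equation}\label{eq:step2}
D_{\G'}(i,j)\le2\cdot16^\ell\sqrt q\;U+2\sum_{k\in\{i,j\}}P(\pi\text{ is bad for }k).
\end{equation}

\emph{Step 3: averaging.} Choose $\rho$ and $W\subseteq\K\setminus\{i,j\}$ independently and uniformly. Each window of $\G$ belongs to $\G'$ with probability $1/(2^\ell L)$. By Hoeffding's inequality, $|Z|>K-M$ has probability at most $e^{-K/13}$. In that case we use the bound $D_{\G'}(i,j)\le2$.

For fixed $\pi$, $k$ and $\rho$, the channel $n_0$ does not depend on $W$. The number $Y$ of SUs outside $Z$ in $tL$ given positions satisfies $\E\,2^{-Y}\le(3/4)^{tL-2}$. So $Y\le t-1$ has probability at most $2^{t-1}(3/4)^{tL-2}\le(2(3/4)^L)^t$. Summing over $t$, the order $\pi$ is bad for $k$ with probability at most $4(3/4)^L$. Averaging \eqref{eq:step2} now yields
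\[
\frac{D_\G(i,j)}{2^\ell L}\le2\cdot16^\ell\sqrt q\;U+16\,(3/4)^L+2e^{-K/13}.
\]
Multiply by $2^\ell L\le100\cdot4^\ell$. Since $L=100\ell$ and $\ell\le\sqrt K$, the last two terms then add up to less than $10^{-4}$.
\end{IEEEproof}

\begin{lemma}[Few orders make windows different]\label{lem:reveal}
Let $d$ be an integer with $1\le d\le K^{1/10}$. Suppose that $P$ has size $m\le K^d$ and that $U\le10^{-7}$. Then there are $\ell\in\{1,\dots,2d\}$, SUs $i\ne j$, and a $(40m/K^2)$-spread set $\G$ of windows of length $\ell$, avoiding $i$ and $j$, such that $D_\G(i,j)\ge1/60$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: windows of length one are nearly uniform.} Write $\nu_i(n,u)$ for $\nu_i(n,\{u\})$. Since $\sum_j\nu_j(n,u)=P(\pi(n)=u)$,
\[
\big|\nu_i(n,u)-K^{-2}\big|\le\frac1K\sum_j|\nu_i(n,u)-\nu_j(n,u)|+\frac1K\Big|P(\pi(n)=u)-\frac1K\Big| .
\]
Sum over $n\le M$ and $u$, and average over $i$. In the first sum on the right, the terms with $u\notin\{i,j\}$ contribute at most $12800\,U+10^{-4}$, by Lemma~\ref{lem:hide} with $\ell=q=1$. The terms with $u\in\{i,j\}$ contribute $2M/K^2\le1/K$.

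For the last term, take the pattern with all $S_n=\K$. Its shares are $x^{(u)}_n=P(\pi(n)=u)$, and their average over $u$ is $1/K$. By Lemma~\ref{lem:test}, this term contributes at most $2U$. Altogether,
\begin{equation}\label{eq:flat}
\frac1K\sum_i\sum_{n\le M}\sum_u\big|\nu_i(n,u)-K^{-2}\big|\le\frac1{500}.
\end{equation}

\emph{Step 2: some window length predicts the next SU.} Let $M'=M-2d\ge K/5$. Draw $\pi$ from $P$ and, independently, $n$ uniformly from $\{1,\dots,M'\}$. Put $A_\ell=\{\pi(n),\dots,\pi(n+\ell-1)\}$, and let $H$ denote entropy. Given $A_{\ell+1}$, the pair $(A_\ell,\pi(n+\ell))$ has at most $\ell+1$ values. Hence
\[
H\big(\pi(n+\ell)\mid n,A_\ell\big)\le H(A_{\ell+1}\mid n)-H(A_\ell\mid n)+\ln(\ell+1).
\]
Sum over $\ell=1,\dots,2d$, and use $H(A_{2d+1}\mid n)\le\ln m\le d\ln K$. For some $\ell$, which we now fix,
\begin{equation}\label{eq:entropy}
H\big(\pi(n+\ell)\mid n,A_\ell\big)\le\tfrac12\ln K+\ln(2d+1)\le\tfrac58\ln K .
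\end{equation}

\emph{Step 3: selecting windows.} Write $A=A_\ell$, $i=\pi(n+\ell)$ and $u=\pi(n+\ell-1)$. Call $(\pi,n)$ \emph{good} if
\[
\nu_i(n,A)\ge K^{-5/6}\sum_j\nu_j(n,A),\qquad
P(\pi)\ge\frac1{20m},\qquad
\nu_i(n+\ell-1,u)\le\frac2{K^2}.
\]
The entropy in \eqref{eq:entropy} is the mean of the nonnegative quantity $\ln\big(\sum_j\nu_j(n,A)/\nu_i(n,A)\big)$. By Markov's inequality, the first condition fails with probability at most $3/4$. The second fails with probability at most $1/20$. An entry larger than $2K^{-2}$ is at most twice its distance from $K^{-2}$. So by \eqref{eq:flat}, the third fails with probability at most $2K/(500M')\le1/50$. Thus $(\pi,n)$ is good with probability at least $1/6$.

Let $\G_i$ be the set of windows $(n,A)$ that arise from a good pair with $\pi(n+\ell)=i$. It avoids $i$, and
\begin{equation}\label{eq:mass}
\frac1K\sum_i\sum_{(n,A)\in\G_i}\nu_i(n,A)\ge\frac{M'}{6K}\ge\frac1{30}.
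\end{equation}
For each window of $\G_i$, pick one such good pair and mark its SU $u$. Distinct windows with the same position $n$ and mark $u$ come from distinct orders. Each of these orders has probability at least $1/(20m)$, and all are counted in $\nu_i(n+\ell-1,u)\le2/K^2$. So $\G_i$ is $(40m/K^2)$-spread.

\emph{Step 4: selecting the two SUs.} Let $\G_{ij}$ consist of the windows of $\G_i$ that do not contain $j$. By the first condition for a good pair,
\[
\frac1K\sum_jD_{\G_{ij}}(i,j)
\ge\sum_{(n,A)\in\G_i}\nu_i(n,A)\Big(1-\frac\ell K-K^{-1/6}\Big)
\ge\frac12\sum_{(n,A)\in\G_i}\nu_i(n,A).
\]
Averaging over $i$ and using \eqref{eq:mass}, we find a pair with $D_{\G_{ij}}(i,j)\ge1/60$. Necessarily $i\ne j$, and $\G=\G_{ij}$ has all the required properties.
\end{IEEEproof}

\end{document}
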